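# SHARP INFORMATION BOUNDS FOR THE DECAY PARAMETER OF A LABELING PROCESS ON A FIXED DOMAIN

Claude

*Autonomous unpublished manuscript*

**Abstract:** A labeling process assigns one of $k$ labels to each location by cutting a latent Gaussian field at known thresholds. We ask how much the labels at $m$ sites of $[0,1]^d$, $d\le3$, reveal about the decay parameter of a unit-variance field with exponential covariance. Let $\delta_j$ be the gaps between consecutive thresholds, and let $J=\min\{m,\sum_j\delta_j\min(m,\delta_j^{-2d})\}$. For all sites and all thresholds, the Fisher information is at most a constant times $1+J$. This order is exact on regular grids when the thresholds lie in a fixed bounded interval. For the equiprobable labels of the Dirichlet labeling process, observed on a grid, the minimax rate is $m^{-1/2}+k^{-d}$, and an explicit estimator attains it. With optimally placed thresholds and $k\ge3$, the information on a grid has order $\min(m,km^{1-1/(2d)})$. We also give a lower bound on the estimation error for replicated curves.

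*Key words and phrases:* Dirichlet labeling process, Fisher information, fixed-domain asymptotics, Gaussian processes, Malliavin calculus, minimax rate, quantization.

## 1. Introduction

Many models for spatially dependent categories are built by cutting a Gaussian process at a set of thresholds (Heagerty and Lele (1998); De Oliveira (2000)). In the hybrid mixtures of Petrone, Guindani, and Gelfand (2009) and the Dirichlet labeling process of Nguyen and Gelfand (2011), the category at a location selects which of $k$ canonical curves an observed curve follows there. The decay parameter $\phi$ of the latent process controls how often the selection changes, and so sets the balance between local and global clustering.

This paper concerns the accuracy with which $\phi$ can be learned. For $k=2$, Proposition 9 of Nguyen and Gelfand (2011) states that a pairwise likelihood estimator computed from one labeling has error $O_P(\sqrt{m/r_m})$, where $r_m$ counts the pairs of sites within a fixed distance. An extension to larger $k$ is also indicated there. On a bounded domain this would be the rate $m^{-1/2}$. It turns out that no estimator has this rate for bounded $k$. The natural questions are then how many labels are needed, and whether the placement of the thresholds matters.

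Our contributions, all for the exponential covariance in dimension $d\le3$, are as follows. First, we bound the Fisher information for every set of sites and every choice of thresholds. A label whose cell has width $\delta$ contributes at most a constant times $\delta\min(m,\delta^{-2d})$, and the contributions add. Second, we construct an estimator which shows that the bound has the right order on grids, for thresholds in a bounded interval. Third, we deduce the minimax rate $m^{-1/2}+k^{-d}$ for equiprobable labels on a grid. The rate $m^{-1/2}$ requires $k$ of order at least $m^{1/(2d)}$ whatever the thresholds, and equiprobable labels achieve it at that order. With fewer labels they can be far from optimal: three equiprobable labels carry bounded information, while three labels with a suitably rare middle one carry information of order $m^{1-1/(2d)}$.

Several lines of earlier work are related. When the Gaussian field itself is observed and $d\le3$, the product of variance and decay parameter can be estimated at rate $m^{-1/2}$, but its factors cannot be separated (Ying (1991); Zhang (2004); see Castruccio (2026) for a general efficiency theory). Signs are unaffected by rescaling, so the impossibility of consistent estimation from two equiprobable labels already follows from Zhang (2004). Higher dimensions behave differently (Anderes (2010); Bolin and Kirchner (2023); Pillai (2026)). Threshold design for independent observations is studied by Cabral Farias and Brossier (2013).

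The closest work concerns diffusions observed with round-off error (Delattre and Jacod (1997); Delattre (1997); Rosenbaum (2009)). There $d=1$, the thresholds have a common spacing $\delta$, and the volatility is estimated at rate $\max(\delta,m^{-1/2})$. Our rate for equiprobable labels agrees with theirs when $d=1$. We treat surfaces and volumes, allow gaps of very different sizes, and prove matching lower bounds.

Two of our tools are borrowed. The link between crossing counts, local time and volatility is classical (Azaïs (1989); Florens-Zmirou (1991)). Writing a score as the conditional expectation of a Skorohod integral is an idea from Gobet (2001) and Corcuera and Kohatsu-Higa (2011). What we add is an integrand that has to be correct only on the level sets of the field, and a three-point crossing statistic accurate enough for dimension three.

Section 2 describes the model. Section 3 bounds the information from above, and Section 4 constructs the estimator. Section 5 applies the results, and Section 6 concludes. Proofs are collected in the Appendix.

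## 2. Formalizing the Model

Fix $d\in\{1,2,3\}$, $D=[0,1]^d$ and $\Theta=[\phi_-,\phi_+]$ with $0<\phi_-<\phi_+$. For $\phi\in\Theta$, let $\eta$ be the continuous, centered, stationary Gaussian field on $\mathbb R^d$ with covariance $\rho(x)=e^{-\phi|x|}$.

A *labeling rule* is a known sequence $-\infty=c_0<c_1<\dots<c_{k-1}<c_k=\infty$, with $k\ge2$. It defines labels by
$$Z(x)=j\iff\eta(x)\in(c_{j-1},c_j].$$
We call $c_1,\dots,c_{k-1}$ the thresholds and the intervals the cells. The bounded cells have widths $\delta_j=c_j-c_{j-1}$, $2\le j\le k-1$. The *equiprobable rule* $c_j=\Phi^{-1}(j/k)$ gives the base measure $\mathbf q$ of the Dirichlet labeling process.

We observe $Z$ at distinct sites $x_1,\dots,x_m\in D$. Let $I(\phi)$ be the Fisher information of these labels, and let $V=(\eta(x_i))_{i\le m}\sim N(0,\Sigma)$. *The grid* means the sites $\{1/M,2/M,\dots,1\}^d$, with $M\ge2$ and $m=M^d$. Our results are expressed through
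$$J=\min\Big\{m,\ \sum_{j=2}^{k-1}\delta_j\min(m,\delta_j^{-2d})\Big\}.\tag{2.1}$$

The spectral density of $\eta$ is
$$f_\phi(\omega)=C_d\,\phi\,(\phi^2+|\omega|^2)^{-s},\qquad s=(d+1)/2.\tag{2.2}$$
Hence its Cameron–Martin space $\mathcal H$ is the Sobolev space $H^s(\mathbb R^d)$, with norms equivalent uniformly over $\Theta$. Positive constants $c,C,\gamma$ may change from line to line. They depend only on $d$ and $\Theta$, unless a subscript shows otherwise.

**Remark.** The field moves by $\delta$ over a distance of about $\delta^2$. A cell of width $\delta$ therefore measures the speed of the field once per cube of side $\delta^2$, or once per site if the sites are sparser than that. A fraction of about $\delta$ of these opportunities is used. This suggests (2.1).

## 3. Limits on the Information

Up to a term of bounded variance, changing $\phi$ has the same effect as rescaling $V$, that is, moving it with velocity $V$. The labels register this motion only when a coordinate crosses a threshold. The velocity can therefore be altered freely away from the thresholds.

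Call a square integrable variable $\Gamma$ a *divergence* of a random vector $v\in\mathbb R^m$ if
$$\mathbb E[F(V)\Gamma]=\sum_i\mathbb E[\partial_iF(V)\,v_i]$$
for all bounded smooth $F$ with bounded derivatives.

**Lemma 1.** *Let $\Gamma$ be a divergence of $v$. Suppose there is a constant $\epsilon_0>0$ such that, for all $i$ and all $\epsilon\le\epsilon_0$, $|v_i-V_i|\le\epsilon$ whenever $V_i$ is within $\epsilon$ of a threshold. Then $I(\phi)\le C(1+\mathbb E\Gamma^2)$.*

To obtain a small divergence, we need a velocity that is spatially smooth and yet takes prescribed values on the rough level sets of $\eta$. The next lemma supplies one piece of it for each cell. Here $\mathbb D^{1,2}(\mathcal H)$ is the Malliavin–Sobolev space of $\mathcal H$-valued functionals of $\eta$.

**Lemma 2.** *Let $0<\delta=b-a\le1$ and $\kappa=\int_a^be^{-y^2/4}dy$. There is a field $u$ with smooth paths and values in $[0,1]$, obtained from $\eta$ by a map commuting with translations, with the following properties.*

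(a) *$u(x)=0$ if $\eta(x)\le a+\delta/8$, and $u(x)=1$ if $\eta(x)\ge b-\delta/8$.*

(b) *There is a random kernel $g$ such that, for $\psi\in C_c^\infty(\mathbb R^d)$, $\psi u$ belongs to $\mathbb D^{1,2}(\mathcal H)$ and has derivative $h\mapsto\psi\int g(\cdot,x')h(x')dx'$.*

(c) *$\nabla u(x)$, $\nabla^2u(x)$ and $g(x,\cdot)$ vanish unless $a<\eta(x)<b$, and*
$$\mathbb E|\nabla^iu(x)|^2\le C\kappa\delta^{-4i}\quad(i=1,2),\qquad\mathbb E\int g(x,x')^2dx'\le C\kappa\delta^{-2-2d}.$$

We use these fields for cells wide enough to be resolved by $m$ sites. Narrower cells are handled by a Hermite expansion.

**Proposition 3.** *For every labeling rule, every set of $m$ sites in $D$ and every $\phi\in\Theta$,*
$$I(\phi)\le C(1+J).$$

The resulting bound on estimation persists even if accuracy is demanded only on a favorable event.

**Proposition 4.** *Let $\phi,\phi'\in\Theta$ and $\epsilon=|\phi-\phi'|/2$. For every estimator $\tilde\phi$ and every event $\mathcal E$, both determined by the observed labels,*
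$$P_\phi(\mathcal E,\ |\tilde\phi-\phi|\ge\epsilon)+P_{\phi'}(\mathcal E,\ |\tilde\phi-\phi'|\ge\epsilon)\ \ge\ P_\phi(\mathcal E)-C\epsilon\sqrt{1+J}.$$

## 4. Model Fitting and Inference

In this section the sites form the grid. The frequency of a label estimates the occupation density of $\eta$ on its cell. The frequency with which the ends of the cell are crossed estimates the same density multiplied by a known multiple of $\sqrt\phi$. We compare the two, at a lag adapted to the cell.

Let $e$ be the first coordinate vector, and let $\mathcal X$ be the set of sites with first coordinate in $[1/4,3/4]$. A bar denotes the average over $x\in\mathcal X$. For a bounded cell $j$, let $T_j$ be the smallest number $2^l/M$, $l=0,1,\dots$, that is at least $2\delta_j^2/\phi_-$. Thus $T_j^{-d}\asymp\min(m,\delta_j^{-2d})$. The cell is *used* if $T_j\le1/8$.

For a used cell $j$ and a threshold $c$, let $o_-,o_0,o_+$ be the indicators that $\eta$ exceeds $c$ at $x-T_je$, $x$ and $x+T_je$. These are functions of the observed labels. Put
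$$A_j(c)=\mathbb I(o_-\ne o_0)+\mathbb I(o_0\ne o_+)-2^{-1/2}\,\mathbb I(o_-\ne o_+),$$
$$B_j(c)=\mathbb I\{(o_-,o_0,o_+)=(1,0,1)\}-\mathbb I\{(o_-,o_0,o_+)=(0,1,0)\},$$
$$G_j(x;\phi)=\frac{\mathbb I(Z(x)=j)}{\delta_j}-\frac{\sqrt\pi\,\{A_j(c_{j-1})+A_j(c_j)\}}{4\sqrt{\phi T_j}}+\frac{\pi\delta_j\{B_j(c_j)-B_j(c_{j-1})\}}{12\,\phi T_j}.$$
The weights in $A_j$ perform one step of Richardson extrapolation. The term in $B_j$ is the Euler–Maclaurin correction to the trapezoidal rule. Our estimating function is
$$W(\phi)=\sum_{j\text{ used}}\delta_jT_j^{-d}\,\bar G_j(\phi)=N-N_1\phi^{-1/2}+N_2\phi^{-1},\tag{4.1}$$
where $N,N_1,N_2$ are statistics. In particular, $N$ is the average of $\sum_{j\text{ used}}T_j^{-d}\,\mathbb I(Z(x)=j)$, and it plays the role of an observed information. Let $\hat\phi$ be the smallest minimizer of $|W|$ on $\Theta$.

To analyze $W$, put $\sigma=\sqrt{2\phi}$ and
$$\xi_\pm(\tau)=\frac{\eta(x\pm\tau^2e)-\eta(x)}{\sigma\tau}.$$
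With $t=\sqrt{T_j}$, the variable $G_j(x;\phi)$ is a function of $y=\eta(x)$ and $z=(z_-,z_+)=\xi(t)$. For a function $p(y,z;\tau)$, write $\mathcal L_jp=\iint G_j(y,z)\,p(y,z;t)\,dy\,dz$.

Let $\nu$ be the standard normal density on $\mathbb R^2$. Consider smooth functions $p$, defined for $|\tau|\le t$, whose derivatives of all orders have Gaussian decay in $z$, locally uniformly in $(y,\tau)$. Call $p$ *admissible* if $p(y,-z;-\tau)=p(y,z;\tau)$ and if its symmetrization in $(z_-,z_+)$ has second-order Taylor polynomial in $\tau$ equal to
$$\nu(z)\Big[\ell+\frac{\sigma\tau}2(z_++z_-)\ell'+\frac{\sigma^2\tau^2}8\{(z_++z_-)^2-2\}\ell''+\tau^2\{(z_+-z_-)^2-2\}\ell_2\Big]\tag{4.2}$$
for some functions $\ell,\ell_2$ of $y$. These conditions are linear in $p$.

**Lemma 5.** (a) *If $p$ is admissible, then*
$$|\mathcal L_jp|\le Ct^4\int(1+|z|)^5\sup|\partial_y^i\partial_\tau^{4-i}p(y,z;\tau)|\,dz,$$
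*where the supremum is over $0\le i\le4$, $|\tau|\le t$ and $|y-c_j|\le Ct(1+|z|)$.*

(b) *Let $p(y,z,w;\tau)$ be a centered Gaussian density whose covariance is nonsingular and smooth in $\tau$. Suppose that $(y,z)$ has the covariance of $(\eta(x),\xi(\tau))$, extended to $\tau=0$ by continuity, and that the covariance of $(y,w)$ is free of $\tau$. Suppose also that $\mathrm{Cov}(z_\pm,w)$ is odd in $\tau$ and equals $\pm\tau r+O(\tau^3)$ for some vector $r$. Then $p$ is admissible for each fixed $w$.*

This cancellation removes the long-range dependence. It also makes cells of very different widths nearly uncorrelated. For a lag $T\le1/8$, put
$$U_T(x)=\sum_{j:T_j=T}\delta_jG_j(x;\phi),\qquad\lambda_T=\min\Big(1,\sum_{j:T_j=T}\delta_j\Big).$$

**Lemma 6.** *For lags $T\le T'\le1/8$,*
$$|\mathbb E_\phi\bar U_T\bar U_{T'}|\le C(\lambda_T\lambda_{T'})^{1/2}(TT')^{d/2}(T/T')^{1/2}.$$

Summing over the lags gives the converse to Proposition 3.

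**Proposition 7.** *Let the sites form the grid, and let $\phi\in\Theta$.*

(a) *For every labeling rule, $\mathbb E_\phi[N^2(\hat\phi-\phi)^2]\le CJ$.*

(b) *If all thresholds lie in $[-K,K]$ and $J\ge C_K$, then $P_\phi(N\ge c_KJ)\ge c_K$ and*
$$\mathbb E_\phi[(\hat\phi-\phi)^2\,\mathbb I(N\ge c_KJ)]\le C_K/J.$$

(c) *If all thresholds lie in $[-K,K]$, then*
$$c_K(1+J)\le I(\phi)\le C(1+J).$$

The event in (b) is observable. Some such restriction is needed, because a single realization may never visit the informative cells.

## 5. Applications

### 5.1. Equiprobable labels

For the rule used in the Dirichlet labeling process, no restriction to an event is needed.

**Proposition 8.** *Take the equiprobable rule with $k\ge2$.*

(a) *For any $m$ sites, $I(\phi)\le C\min(m,k^{2d})$, and every estimator $\tilde\phi$ satisfies*
$$\sup_{\phi\in\Theta}P_\phi\{|\tilde\phi-\phi|\ge c(m^{-1/2}+k^{-d})\}\ge1/3.$$

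(b) *On the grid, $I(\phi)\ge c\min(m,k^{2d})$, and for every $\epsilon>0$,*
$$\sup_{\phi\in\Theta}P_\phi\{|\hat\phi-\phi|>C_\epsilon(m^{-1/2}+k^{-d})\}\le\epsilon.$$

For fixed $k$, Proposition 4 shows that no estimator is consistent at two sufficiently close values of $\phi$. Proposition 9 of Nguyen and Gelfand (2011) therefore fails for sites in a bounded domain. The concentration step in its proof treats the dependent indicators of pairs of sites as independent. Proposition 8 gives the rate that is available instead.

### 5.2. The most informative rule

If $k=2$, then $J=0$ wherever the threshold is placed. From three labels on, placement matters.

**Proposition 9.** *Let $k\ge3$. For every rule with $k$ labels and any $m$ sites,*
$$I(\phi)\le C\min\{m,\ km^{1-1/(2d)}\}.$$
*On the grid, the reverse inequality holds, with $c$ in place of $C$, for the rule $c_j=(j-1)\min\{1/k,\ m^{-1/(2d)}\}$, $1\le j\le k-1$.*

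For example, take $d=2$ and three labels with thresholds $0$ and $m^{-1/4}$. The middle label occupies a vanishing fraction of the image. Yet, for large $m$, Proposition 7(b) shows that $\hat\phi$ has error of order $m^{-3/8}$ on an observable event whose probability is bounded away from zero. By Proposition 4, no rule with three labels improves this order uniformly in $\phi$ on any such event.

### 5.3. Replicated curves

In the mixture model of Nguyen and Gelfand (2011), $\mathbf p\sim DP(\alpha\mathbf q)$, and the labelings $L_1,\dots,L_n$ are independent draws from $\mathbf p$. One observes $Y_i(x_l)=\theta^*_{L_i(x_l)}(x_l)+\varepsilon_{il}$. The canonical curves $\theta^*$ and the errors are independent of the labelings, and their laws do not involve $\phi$.

**Proposition 10.** *In this model, for any $m$ sites and any $\alpha>0$, every estimator based on $Y_1,\dots,Y_n$ satisfies*
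$$\sup_{\phi\in\Theta}P_\phi\bigg\{|\tilde\phi-\phi|\ge\frac{c\,(m^{-1/2}+k^{-d})}{\sqrt{1+\alpha\log(1+n/\alpha)}}\bigg\}\ge\frac13.$$

With $k$ and $\alpha$ fixed, the minimax error thus decreases no faster than $(\log n)^{-1/2}$, however densely the curves are sampled.

## 6. Conclusions

On a fixed domain of dimension at most three, the widths of the cells govern what a labeling reveals about its decay parameter. With a fixed number of equiprobable labels the information stays bounded as sites are added. It grows if the labels become more numerous, or if one of them becomes rare at a suitable speed.

Our bounds give orders of magnitude and not sharp constants. The matching estimator requires labels observed on a grid, and we do not claim that Proposition 10 is sharp. Other covariance families and dimensions above three are not treated.

## Appendix

We use the following result (Nualart (2006, Proposition 1.3.1)). If $v\in\mathbb D^{1,2}(\mathcal H)$, its Skorohod integral $\Gamma$ satisfies $\mathbb E[F\Gamma]=\mathbb E\langle\mathsf DF,v\rangle_{\mathcal H}$ for all $F\in\mathbb D^{1,2}$, where $\mathsf D$ is the Malliavin derivative, and
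$$\mathbb E\Gamma^2=\mathbb E\|v\|_{\mathcal H}^2+\mathbb E\,\mathrm{tr}(\mathsf Dv\circ\mathsf Dv).\tag{A.1}$$
By the reproducing property, $\Gamma$ is a divergence of $(v(x_i))_{i\le m}$. The same result holds for the Gaussian vector $V$, with squared norm $v^T\Sigma^{-1}v$ and with the Jacobian as derivative.

Fix $\psi\in C_c^\infty(\mathbb R^d)$ equal to one on $D$. For a stationary field $w$, let $\mu_w$ be the spectral measure of its uncentered second moment function, and put $[w]_r^2=\int|\omega|^{2r}d\mu_w$. The expected squared modulus of the Fourier transform of $\psi w$ is $|\hat\psi|^2*\mu_w$. Hence
$$\mathbb E\|\psi w\|_{\mathcal H}^2\le C\big(\mathbb Ew(0)^2+[w]_s^2\big).\tag{A.2}$$

**Proof of Lemma 1.** By (2.2), $\partial_\phi\Sigma=\Sigma/\phi-2s\phi Q$, where $Q$ is the covariance matrix at the sites for the spectral density $f_\phi/(\phi^2+|\omega|^2)$. The score of $V$ is therefore $S_0/(2\phi)-S_1$. Here $S_0=V^T\Sigma^{-1}V-m$, and $S_1$ is a centered quadratic form with variance $2s^2\phi^2\,\mathrm{tr}\{(\Sigma^{-1}Q)^2\}$.

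Let $\zeta=(\phi^2-\Delta)^{-1}\eta$, and let $\zeta_*$ be its vector of values at the sites. Then $\mathbb E(\zeta_*|V)=Q\Sigma^{-1}V$. Jensen's inequality, the minimum norm property of interpolation in $\mathcal H$, and (A.2) give
$$\mathrm{tr}\{(\Sigma^{-1}Q)^2\}\le\mathbb E\,\zeta_*^T\Sigma^{-1}\zeta_*\le\mathbb E\|\psi\zeta\|_{\mathcal H}^2\le C.$$
The last step holds because $\zeta$ has spectral density $f_\phi/(\phi^2+|\omega|^2)^2$ and $s\le2$.

The score of the labels is the conditional expectation of the score of $V$. It remains to show that $S_0$ and $\Gamma$ have the same conditional expectation given the labels.

Gaussian integration by parts shows that $S_0$ is a divergence of $V$. Let $\mathcal B\subset\mathbb R^m$ be a product of cells. Smoothing each factor of its indicator gives functions $0\le F_\epsilon\le1$ that converge to $\mathbb I_{\mathcal B}$ almost everywhere. They satisfy $|\partial_iF_\epsilon|\le C/\epsilon$, and $\partial_iF_\epsilon$ vanishes unless the $i$th coordinate is within $\epsilon$ of a threshold. Thus
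$$|\mathbb E[F_\epsilon(V)(\Gamma-S_0)]|=\Big|\sum_i\mathbb E[\partial_iF_\epsilon(V)(v_i-V_i)]\Big|\le C\sum_iP\big(\min_j|V_i-c_j|\le\epsilon\big).$$
Letting $\epsilon\to0$ gives $\mathbb E[\mathbb I_{\mathcal B}(V)(\Gamma-S_0)]=0$. ∎

**Proof of Lemma 2.** *Construction.* Fix a smooth probability density supported in the unit ball, and let $\Psi_l$ be its rescaling to radius $16^{-l}\delta^2$. For $l\ge0$, put
$$X=\frac{\eta-a}\delta,\qquad X_l=X*\Psi_l,\qquad R_l=2^{l+4}(X_{l+1}-X_l).$$
Since $\mathbb E(\eta(x)-\eta(x'))^2\le2\phi|x-x'|$ and the derivatives of $\Psi_l$ integrate to zero,
$$\mathbb ER_l(x)^2\le C4^{-l},\qquad\{\mathbb E|\nabla^iX_l(x)|^2\}^{1/2}\le C64^l\delta^{-2i}\quad(i=1,2).\tag{A.3}$$
The paths of $\eta$ are locally Hölder of order $1/3$, so $R_l\to0$ locally uniformly. Hence
$$\Lambda(x)=\min\{L\ge0:\ |R_i(x)|<1/2\text{ for all }i\ge L\}$$
is finite everywhere, and $\Lambda\le\Lambda(x)$ on a neighborhood of $x$.

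Choose smooth functions $\chi,\vartheta:\mathbb R\to[0,1]$. Let $\chi$ equal one on $[-1/2,1/2]$ and zero outside $(-1,1)$. Let $\vartheta$ equal zero on $(-\infty,1/4]$ and one on $[3/4,\infty)$. For $L\ge0$, define
$$u^{(L)}=\sum_{l=0}^L(P_l-P_{l-1})\,\vartheta(X_l),\qquad P_l=\prod_{i=l}^{L-1}\chi(R_i),\qquad P_{-1}=0.$$
The weights $P_l-P_{l-1}$ are nonnegative and sum to one. All the $u^{(L)}$ with $L\ge\Lambda(x)$ coincide near $x$. Their limit $u$ is therefore smooth and takes values in $[0,1]$.

If the $l$th weight is positive at $x$, for $L\ge\Lambda(x)$, then $|R_i(x)|<1$ for all $i\ge l$. It follows that $|X(x)-X_l(x)|\le\sum_{i\ge0}2^{-i-4}=1/8$. This proves (a).

*Derivatives.* Regarded as a function of $(X_0,\dots,X_L)$, $u^{(L)}$ has partial derivatives of orders one to three bounded by $C^{L+1}$. Its derivative with respect to $\eta$ has kernel
$$g^{(L)}(x,x')=\delta^{-1}\sum_{l\le L}\frac{\partial u^{(L)}}{\partial X_l}(x)\,\Psi_l(x-x').$$
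This does not depend on $L$ once $L\ge\Lambda(x)$, and we call the limit $g$. If $\eta(x)\notin(a,b)$, then by (a) the value $u(x)$ is unchanged by small changes of $x$ and by small smooth perturbations of $\eta$. This gives the vanishing statement in (c).

For a sufficiently large constant $C_0$, put
$$\Omega(x)=C_0^{\Lambda(x)+1}\Big(1+\sum_{l\ge0}128^{-l}\sum_{i=1}^2\delta^{2i}|\nabla^iX_l(x)|\Big)^2.$$
Near $x$ we have $u^{(L)}=u^{(\min(L,\Lambda(x)))}$, and $\|\Psi_l\|_{L^2}\le C4^{ld}\delta^{-d}$. The chain rule therefore gives, for every $L$ and $i=0,1,2$,
$$|\nabla^iu^{(L)}(x)|\le\delta^{-2i}\Omega(x),\qquad\|\nabla_x^ig^{(L)}(x,\cdot)\|_{L^2}\le\delta^{-1-d-2i}\Omega(x).\tag{A.4}$$

*Moments.* If $G$ is centered and jointly Gaussian with $\eta(x)$, regression on $\eta(x)$ gives, for $q\ge1$,
$$\mathbb E(|G|^q\mid\eta(x)=y)\le C_q(1+|y|)^q(\mathbb EG^2)^{q/2}.$$
By (A.3) and Markov's inequality, $P(\Lambda(x)>l\mid\eta(x)=y)\le C_q(1+|y|)^q2^{-ql}$. Take $q$ with $2^q>C_0^4$, and apply the Cauchy–Schwarz inequality to the two factors of $\Omega$. This shows that $\mathbb E(\Omega(x)^2\mid\eta(x)=y)$ is bounded by a fixed polynomial in $|y|$. Hence $\mathbb E\Omega(x)^2\le C$ and
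$$\mathbb E[\Omega(x)^2\,\mathbb I(a<\eta(x)<b)]\le C\kappa.$$
Together with (A.4), this proves (c).

Finally, each $\psi u^{(L)}$ belongs to $\mathbb D^{1,2}(\mathcal H)$ by the chain rule. By (A.4) and dominated convergence, $\psi u^{(L)}\to\psi u$ in mean square in $H^2$, and
$$\mathbb E\int\|\psi\,(g^{(L)}-g)(\cdot,x')\|_{H^2}^2\,dx'\to0.$$
The integral is the squared Hilbert–Schmidt norm of the corresponding operator from $L^2$ to $H^2$. The inclusions $H^2\subset\mathcal H\subset L^2$ are continuous and $\mathsf D$ is closed, so (b) follows. ∎

**Proof of Proposition 3.** Lemma 1 with $v=V$ gives $I(\phi)\le C(1+m)$, since $\mathbb ES_0^2=2m$. It remains to prove $I(\phi)\le C(1+\tilde J)$, where $\tilde J$ is the sum in (2.1).

*Reduction.* Adding thresholds cannot decrease the information. Split each bounded cell of width greater than one into equal parts with widths in $(1/2,1]$. If no threshold then lies in $[-1,1]$, add thresholds toward the origin at unit spacing until one does. We work with this refined rule, while $\tilde J$ continues to refer to the original one.

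Call a bounded cell *narrow* if its width is at most $m^{-1/(2d)}/2$, and *wide* otherwise. Let $\mathcal N$ be the union of the narrow cells. For a wide cell $j$, let $u_j,g_j,\kappa_j$ be given by Lemma 2. Cells of width at most $1/2$ belong to the original rule. Also $\kappa_j\le\delta_j$ and $\sum_j\kappa_j\le C$. Therefore
$$m|\mathcal N|+\sum_{j\text{ wide}}\kappa_j\delta_j^{-2d}\le C(1+\tilde J).\tag{A.5}$$

Define
$$w(x)=c_1+|\mathcal N\cap(-\infty,\eta(x)]|+\sum_{j\text{ wide}}\delta_ju_j(x).$$
If $\eta(x)$ is within $\min_j\delta_j/8$ of a threshold $c_l$, Lemma 2(a) gives $w(x)=c_l+\int_{c_l}^{\eta(x)}\mathbb I_{\mathcal N}$. So $v_i=w(x_i)$ satisfies the condition of Lemma 1.

If $\eta(x)$ is in a bounded cell, then $w(x)$ is in the closure of that cell. Otherwise $w(x)$ is the nearest threshold. Since some threshold lies in $[-1,1]$, in both cases $|w|\le1+|\eta|$.

Write $w=F(\eta)+w_2$, where $F'=\mathbb I_{\mathcal N}$ and $\mathbb EF(\eta(0))=0$. Then $w_2$ is a constant plus $\sum_{j\text{ wide}}\delta_ju_j$, and $\mathbb Ew_2(0)^2\le C$. We bound the divergences of the two parts separately.

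*Narrow cells.* Let $a_q$, $q\ge1$, be the coefficients of $F$ in the orthonormal Hermite basis. Then $\sum_qqa_q^2=\mathbb EF'(\eta(0))^2\le|\mathcal N|$. The vector $(F(V_i))_i$ has covariance $\sum_qa_q^2\Sigma_{q\phi}$, where $\Sigma_{q\phi}$ is the matrix $\Sigma$ with decay parameter $q\phi$. By (2.2), $f_{q\phi}\le qf_\phi$, so $\Sigma_{q\phi}\preceq q\Sigma$. The finite-dimensional form of (A.1) gives a divergence $\Gamma_1$ of $(F(V_i))_i$ with
$$\mathbb E\Gamma_1^2=\sum_qa_q^2\,\mathrm{tr}(\Sigma^{-1}\Sigma_{q\phi})+\sum_i\mathbb EF'(V_i)^2\le2m|\mathcal N|.$$

*Wide cells.* Let $\Gamma_2$ be the Skorohod integral of $\psi w_2$. For a stationary field $u$ we have $[u]_i^2=\mathbb E|\nabla^iu(0)|^2$ for $i=1,2$. When $d=2$, there is an absolute constant $C_1$ such that
$$[u]_{3/2}^2=C_1\int\mathbb E|\nabla u(x)-\nabla u(0)|^2\,|x|^{-3}dx,\qquad\text{and}\qquad[u]_{3/2}^2\le[u]_1[u]_2.$$
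At any point, at most one $u_j$ has nonzero first or second derivatives. So at most two indices $j$ contribute to $\nabla w_2(x)-\nabla w_2(0)$. In each of the cases $s=1,3/2,2$, Lemma 2(c) gives
$$[w_2]_s^2\le2\sum_j\delta_j^2[u_j]_s^2\le C\sum_j\kappa_j\delta_j^{2-4s}=C\sum_j\kappa_j\delta_j^{-2d}.$$
With (A.2), this bounds the first term of (A.1).

For the trace term, write $\mathsf D(\psi w_2)=\mathcal K\iota$. Here $\iota:\mathcal H\to L^2$ is the inclusion, and $\mathcal K:L^2\to\mathcal H$ is the Hilbert–Schmidt operator with kernel $\psi(x)\sum_j\delta_jg_j(x,x')$. By cyclicity, the trace can be computed in $L^2$:
$$\mathrm{tr}_{\mathcal H}(\mathcal K\iota\mathcal K\iota)=\mathrm{tr}_{L^2}(\iota\mathcal K\iota\mathcal K)\le\iint\psi(x)^2\sum_j\delta_j^2g_j(x,x')^2\,dx\,dx'.$$
There are no cross terms, because at most one $g_j(x,\cdot)$ is nonzero. The expectation is at most $C\sum_j\kappa_j\delta_j^{-2d}$.

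By (A.5), $\mathbb E(\Gamma_1+\Gamma_2)^2\le C(1+\tilde J)$, and Lemma 1 completes the proof. ∎

**Proof of Proposition 4.** Let $q_\phi$ be the probability mass function of the labels. By the Cauchy–Schwarz inequality, $\sum|\partial_\phi q_\phi|\le I(\phi)^{1/2}$. The total variation distance between $q_\phi$ and $q_{\phi'}$ is therefore at most $\epsilon\sup_\Theta I^{1/2}\le C\epsilon\sqrt{1+J}$. The two events in the statement cover $\mathcal E$, and the claim follows. ∎

**Proof of Lemma 5.** (a) Let $\mathsf a(v,z)$ and $\mathsf b(v,z)$ be the values of $A_j$ and $B_j$ when $o_0=\mathbb I(v>0)$ and $o_\pm=\mathbb I(v+z_\pm>0)$. Both vanish for $|v|>|z|$ and are symmetric in $(z_-,z_+)$. Under $(v,z)\mapsto(-v,-z)$, $\mathsf a$ is even and $\mathsf b$ is odd, almost everywhere. Define
$$\tilde A(c,\tau)=\iint\mathsf a(v,z)\,p(c+\sigma\tau v,z;\tau)\,dv\,dz,\qquad\tilde O(y,\tau)=\int p(y,z;\tau)\,dz,$$
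and define $\tilde B$ like $\tilde A$, with $\mathsf b$ in place of $\mathsf a$. Then $\tilde A$ and $\tilde O$ are even in $\tau$, and $\tilde B$ is odd.

Write the cell as $(a,b]$, with width $\delta\le Ct$, and put $\mu=\sqrt{2/\pi}$. The substitution $y=c+\sigma tv$ gives
$$\mathcal L_jp=\frac1\delta\int_a^b\tilde O(y,t)\,dy-\frac{\tilde A(a,t)+\tilde A(b,t)}{2\mu}+\frac\delta{12}\cdot\frac{2\pi}{\sigma t}\{\tilde B(b,t)-\tilde B(a,t)\}.\tag{A.6}$$

By (4.2), the coefficient of $\tau^2$ in $\tilde A(c,\tau)$ is
$$\iint\mathsf a\,\nu\,\Big[\frac{\sigma^2\ell''(c)}8\{(2v+z_++z_-)^2-2\}+\ell_2(c)\{(z_+-z_-)^2-2\}\Big]dv\,dz.$$
Consider the three functions $1$, $(2v+z_++z_-)^2-2$ and $(z_+-z_-)^2-2$. We integrate first in $v$, and use that a standard normal variable has first and third absolute moments $\mu$ and $2\mu$.

- Their integrals against $\mathbb I(o_0\ne o_+)\nu$, or against $\mathbb I(o_-\ne o_0)\nu$, are $\mu(1,-1/3,1)$.
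- Their integrals against $\mathbb I(o_-\ne o_+)\nu$ are $\sqrt2\,\mu(1,-2/3,2)$.

Their integrals against $\mathsf a\nu$ are therefore $(\mu,0,0)$. So the third-order Taylor polynomial of $\tilde A(c,\cdot)$ is the constant $\mu\ell(c)$. Likewise, by (4.2), that of $\tilde O(y,\cdot)$ is the constant $\ell(y)$.

The coefficient of $\tau$ in $\tilde B(c,\tau)$ is $\sigma\ell'(c)\iint\mathsf b\,\nu\,\{v+(z_++z_-)/2\}\,dv\,dz$. The pattern $(1,0,1)$ occurs when $-\min(z_-,z_+)<v\le0$. For $z_\pm>0$, the integral of $v+(z_++z_-)/2$ over this range is $z_+z_-/2$. This pattern therefore contributes $1/(4\pi)$, and the opposite pattern contributes the same. So the second-order Taylor polynomial of $\tilde B(c,\cdot)$ is $\sigma\tau\ell'(c)/(2\pi)$.

Replacing the three functions in (A.6) by these polynomials leaves
$$\frac1\delta\int_a^b\ell-\frac{\ell(a)+\ell(b)}2+\frac\delta{12}\{\ell'(b)-\ell'(a)\}.$$
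By the Euler–Maclaurin formula, this is at most $C\delta^4\sup|\partial_y^4\tilde O(y,0)|$ in absolute value. The replacement errors are at most
$$Ct^4\sup|\partial_\tau^4\tilde O|+Ct^4\sup|\partial_\tau^4\tilde A|+C\delta^2t^2\sup|\partial_c\partial_\tau^3\tilde B|.$$
All suprema are over levels in $[a,b]$ and $|\tau|\le t$. Differentiating under the integrals, and using $|v|\le|z|$ and $\delta\le Ct$, proves (a).

(b) We have
$$\mathrm{Cov}(y,z_\pm)=\frac{e^{-\phi\tau^2}-1}{\sigma\tau},\qquad\mathrm{Var}(z_\pm)=\frac{1-e^{-\phi\tau^2}}{\phi\tau^2},\qquad\mathrm{Cov}(z_-,z_+)=\frac{(1-e^{-\phi\tau^2})^2}{2\phi\tau^2}.\tag{A.7}$$
Changing the sign of $\tau$ has the same effect on the full covariance matrix as changing the sign of $z$. This gives the parity condition.

At $\tau=0$ the density factors as $\nu(z)\ell(y,w)$. Expanding the characteristic function gives the second-order Taylor polynomial $\{1+\tau\mathcal D_1+\tau^2(\mathcal D_1^2/2+\mathcal D_2)\}(\nu\ell)$. Here, with $\partial_\pm=\partial/\partial z_\pm$,
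$$\mathcal D_1=-\frac\sigma2(\partial_++\partial_-)\partial_y+(\partial_+-\partial_-)\,r\cdot\nabla_w,\qquad\mathcal D_2=-\frac\phi4(\partial_+-\partial_-)^2.$$
Symmetrization removes the terms with exactly one factor $\partial_+-\partial_-$. Now use $(\partial_++\partial_-)\nu=-(z_++z_-)\nu$ and $(\partial_+\pm\partial_-)^2\nu=\{(z_+\pm z_-)^2-2\}\nu$. We obtain (4.2), with $\ell_2=\{(r\cdot\nabla_w)^2/2-\phi/4\}\ell$. ∎

**Proof of Lemma 6.** Put $t=\sqrt T$ and $t'=\sqrt{T'}$. Fix $x,x'\in\mathcal X$, and let $\xi'$ denote the normalized increments at $x'$. The indices $j$ and $j'$ run over the cells with lags $T$ and $T'$. Write $d\Pi=e^{-\gamma(y^2+|z|^2)}dy\,dz$. The bounds involving $\Pi$ hold for each fixed $\gamma>0$.

*Preliminary bounds.* The cells are disjoint and $\delta_j\le Ct$. As a function of $(y,z)$, $U_T$ therefore satisfies
$$|U_T|\le\sum_j\mathbb I(c_{j-1}<y\le c_j)+\frac Ct\sum_j\delta_j\,\mathbb I\{|y-c_j|\le Ct(1+|z|)\}\le C(1+|z|).$$
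The middle expression has $y$-integral at most $C(1+|z|)\sum_j\delta_j$.

Along a line, $\eta$ is an Ornstein–Uhlenbeck process. Given $\eta(x)$, the variables $\xi_\pm(\tau)$ are thus independent, with variance $(1-e^{-2\phi\tau^2})/(2\phi\tau^2)$. So $(\eta(x),\xi(\tau))$ has a bounded and uniformly nonsingular covariance for $|\tau|\le1$. It follows that
$$\int U_T^2\,d\Pi\le C\lambda_T,\qquad\mathbb EU_T(x)^2\le C\lambda_T.\tag{A.8}$$

For $R\ge T$, put $h_R(y)=R^{-1/2}\sum_j\delta_je^{-\gamma(c_j-y)^2/R}$. Comparison with an integral gives
$$h_R\le C,\qquad\int h_R\le C\sum_j\delta_j.\tag{A.9}$$

For $R\le2$ and any finite set of points at distance at least $R$ from $x$,
$$\mathrm{Var}(\eta(x)\mid\text{values of }\eta\text{ at these points})\ge cR.\tag{A.10}$$
To see this, take a bump function equal to one at $x$ and zero at distance $R$ or more. Its squared $\mathcal H$-norm can be taken to be at most $CR^{d-2s}=C/R$. The functional that gives the error of any linear predictor of $\eta(x)$ from these points takes the value one on the bump. The Cauchy–Schwarz inequality gives (A.10).

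Next, $|\nabla^i\rho(x)|\le C_i|x|^{1-i}$ for $i\ge1$. Suppose that $|x-x''|\ge R$ and $\tau=\sqrt R\,\tilde\tau$ with $|\tilde\tau|\le1/2$. Then
$$R^{-1/2}\,\mathrm{Cov}(\xi_\pm(\tau),\eta(x''))=\pm\frac{\tilde\tau}\sigma\int_0^1\partial_e\rho(x-x''\pm uR\tilde\tau^2e)\,du.\tag{A.11}$$
This is odd in $\tilde\tau$, and its derivatives of each order in $\tilde\tau$ are bounded uniformly in $R$.

If $|x-x'|\ge R$, then $\mathrm{Cov}(\xi_\pm(\tau),\xi'_\pm(\tau'))$ is, up to sign, $R\tilde\tau\tilde\tau'/\sigma^2$ times a similar double integral of $\partial_e^2\rho$. It has the same properties in $\tilde\tau$ and in $\tilde\tau'=\tau'/\sqrt R$. The cross-covariances below therefore have the form required in Lemma 5(b). We distinguish three cases, using constants $C_2,C_3\ge4$.

*Case 1: $R=|x-x'|\ge C_2T'$.* For $|\tau|\le t$ and $|\tau'|\le t'$, consider the vector
$$\big(\eta(x),\ R^{-1/2}\{\eta(x')-\eta(x)\},\ \xi(\tau),\ \xi'(\tau')\big).$$
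By (A.7) and (A.11), its covariance is smooth in $(\tilde\tau,\tilde\tau')$, with uniformly bounded derivatives. At $\tilde\tau=\tilde\tau'=0$ the covariance is block diagonal, and it is uniformly nonsingular by (A.10). Fix $C_2$ so large that uniform nonsingularity holds for $|\tilde\tau|,|\tilde\tau'|\le C_2^{-1/2}$.

Let $p$ be the density of $(\eta(x),\xi(\tau),\eta(x'),\xi'(\tau'))$. Its derivatives of total order eight in $(y,\tau,y',\tau')$ are bounded by
$$CR^{-4-1/2}\exp[-\gamma\{y^2+y'^2+(y-y')^2/R+|z|^2+|z'|^2\}].$$
By Lemma 5(b), $p$ is admissible in each group of variables. By linearity, this property survives differentiation and integration in the other group. So Lemma 5(a) can be applied twice.

In its suprema, $|y-c_j|\le C\sqrt R(1+|z|)$. We may thus replace $y$ by $c_j$, and likewise $y'$ by $c_{j'}$, after decreasing $\gamma$. Hence
$$|\mathbb EG_j(x)G_{j'}(x')|\le C\frac{(TT')^2}{R^4}\,R^{-1/2}\exp[-\gamma\{c_j^2+c_{j'}^2+(c_j-c_{j'})^2/R\}].$$
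Multiply by $\delta_j\delta_{j'}$ and sum. Summing first over $j$, and using (A.9) and $\sum_{j'}\delta_{j'}e^{-\gamma c_{j'}^2}\le C\lambda_{T'}$, gives a factor $C\lambda_{T'}$. The other order gives $C\lambda_T$. Therefore
$$|\mathbb EU_T(x)U_{T'}(x')|\le C(\lambda_T\lambda_{T'})^{1/2}(TT')^2R^{-4}.\tag{A.12}$$

In the remaining cases $|x-x'|<C_2T'$. Let $x_*$ be the point among $x'$ and $x'\pm T'e$ that is nearest to $x$. Put $R=|x-x_*|$, so that $R<C_2T'$.

*Case 2: $R\ge C_3T$.* For $|\tau|\le t$, consider the vector
$$\big(\eta(x'),\ \xi'(t'),\ R^{-1/2}\{\eta(x)-\eta(x_*)\},\ \xi(\tau)\big).$$
Its covariance is smooth in $\tilde\tau$ with uniformly bounded derivatives, by (A.7), (A.11) and $\sqrt R/t'\le\sqrt{C_2}$. It is uniformly nonsingular at $\tilde\tau=0$ by (A.10). Fix $C_3$ so large that this persists for $|\tilde\tau|\le C_3^{-1/2}$.

Let $y_*$ be the value of $\eta(x_*)$ determined by $(\eta(x'),\xi'(t'))=(y',z')$. It equals $y'$ plus a linear function of $z'$. The fourth derivatives in $(y,\tau)$ of the density of $(\eta(x),\xi(\tau),\eta(x'),\xi'(t'))$ are bounded by
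$$CR^{-2-1/2}\exp[-\gamma\{y'^2+|z'|^2+(y-y_*)^2/R+|z|^2\}].$$
Apply Lemma 5 in $(y,z,\tau)$ only. By (A.9), $\int h_R(y_*)^2d\Pi(y',z')\le C\lambda_T$. The Cauchy–Schwarz inequality and (A.8) now give
$$|\mathbb EU_T(x)U_{T'}(x')|\le C\frac{T^2}{R^2}\int h_R(y_*)\,|U_{T'}|\,d\Pi(y',z')\le C(\lambda_T\lambda_{T'})^{1/2}\frac{T^2}{R^2}.\tag{A.13}$$

*Case 3: $R<C_3T$.* By (A.8), the expectation is at most $C(\lambda_T\lambda_{T'})^{1/2}$ in absolute value.

*Averaging.* For $R\ge1/M$, the proportion of $\mathcal X$ within distance $R$ of a given point is at most $CR^d$. Recall that $T\ge1/M$. We sum over dyadic shells and omit the factor $C(\lambda_T\lambda_{T'})^{1/2}$.

Since $d<4$, (A.12) contributes
$$(TT')^2\,T'^{\,d-4}=(TT')^{d/2}(T/T')^{2-d/2}.$$
Cases 2 and 3 together contribute $T$ if $d=1$, $T^2\{1+\log(T'/T)\}$ if $d=2$, and $T^2T'$ if $d=3$. Each of these quantities is at most $C(TT')^{d/2}(T/T')^{1/2}$. ∎

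**Proof of Proposition 7.** (a) We have $W(\phi)=\sum_TT^{-d}\bar U_T$, and the lags are dyadic. Lemma 6 and the inequality $2ab\le a^2+b^2$ give
$$\mathbb E_\phi W(\phi)^2\le C\sum_T\lambda_TT^{-d}\le CJ.\tag{A.14}$$
The last step uses $\sum_TT^{-d}\le2m$ and $T_j^{-d}\le C\min(m,\delta_j^{-2d})$.

The possible values of $A_j$ are $0$, $1-2^{-1/2}$ and $2$, and $A_j=2$ whenever $B_j\ne0$. Hence $N_1\ge0$ and $|B_j|\le A_j/2$. Since $\delta_j^2/T_j\le\phi_-/2$,
$$|N_2|\le\frac{\sqrt\pi}6\sqrt{\phi_-/2}\;N_1\le\frac{\sqrt{\phi_-}}4N_1.$$
It follows from (4.1) that $W'\ge cN_1$ throughout $\Theta$, and that $N\le|W(\phi)|+CN_1$. By the definition of $\hat\phi$,
$$cN_1|\hat\phi-\phi|\le|W(\hat\phi)-W(\phi)|\le2|W(\phi)|.$$
As $\Theta$ is bounded, $N|\hat\phi-\phi|\le C|W(\phi)|$. Now apply (A.14).

(b) Put $J_*=\sum_{j\text{ used}}\delta_jT_j^{-d}$. The widths sum to at most $2K$, so $J$ and the sum in (2.1) agree up to factors depending on $K$. If $J$ is large, then $M\ge8$. Every unused bounded cell then has width at least $c$, and these cells contribute at most $CK$ to the sum. Hence $c_KJ\le J_*\le C_KJ$ once $J$ exceeds a constant depending on $K$.

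The normal density is bounded below on $[-K,K]$, so $\mathbb EN\ge c_KJ_*$. For $x\ne x'$, the density of $(\eta(x),\eta(x'))$ is at most $C|x-x'|^{-1/2}$, and this bound has bounded average over pairs in $\mathcal X$. Since $T_j^{-d}\le m$,
$$\mathbb EN^2\le CJ_*^2+Cm^{-1}\sum_{j\text{ used}}\delta_jT_j^{-2d}\le C(J_*^2+J_*).$$
The Paley–Zygmund inequality gives the first claim. The second follows from (a).

(c) The upper bound is Proposition 3. For the lower bound, first let $J$ be large, and put $\beta_j(\phi)=\mathbb E_\phi G_j(x;\phi)$. Lemma 5, with no variables $w$, gives $|\beta_j|\le CT_j^2$ on $\Theta$.

We also have $|\beta_j''|\le C$. Indeed, in the coordinates $(y,\sigma z)$, $G_j$ is a combination of three functions free of $\phi$, with coefficients $1$, $\phi^{-1/2}$ and $\phi^{-1}$. Each of the three has bounded absolute integral against a fixed Gaussian weight. The density of these coordinates and its first two $\phi$-derivatives are bounded by such a weight.

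Taylor's formula with a step of order $T_j$ now gives $|\beta_j'|\le CT_j$. By Hölder's inequality,
$$\Big|\frac d{d\phi}\mathbb E_\phi W(\phi)\Big|\le C\sum_{j\text{ used}}\delta_jT_j^{1-d}\le C_KJ^{1-1/d}.$$
This derivative equals $\mathbb E[W(\phi)S]+\mathbb EW'(\phi)$, where $S$ is the score of the labels. From the proofs of (a) and (b),
$$\mathbb EW'(\phi)\ge c\,(\mathbb EN-\mathbb E|W(\phi)|)\ge c_KJ-C\sqrt J.$$
Thus $|\mathbb E[W(\phi)S]|\ge c_KJ$ once $J$ exceeds a constant depending on $K$. The Cauchy–Schwarz inequality and (A.14) give $I(\phi)\ge c_KJ$.

For smaller $J$, it suffices to show $I(\phi)\ge c_K$. Take two sites at a distance $R\in[1/2,1]$, and consider the probability that both have label $1$. Its $\phi$-derivative is $-Re^{-\phi R}$ times the bivariate normal density at $(c_1,c_1)$, so it has absolute value at least $c_K$. The square of this derivative is at most $I(\phi)$. ∎

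**Proof of Proposition 8.** (a) Every bounded cell has width at least $1/k$, so $J\le\min(m,k^{2d})$. Apply Proposition 3. Then apply Proposition 4, with $\mathcal E$ the whole sample space and $\epsilon=c(m^{-1/2}+k^{-d})$. For small $c$, the two error probabilities sum to at least $2/3$.

(b) Deleting the thresholds outside $[-1,1]$ cannot increase the information, and at least one threshold remains. For large $k$, the remaining bounded cells have widths at most $C/k$ and total length at least one. So the reduced rule satisfies $1+J\ge c\min(m,k^{2d})$ for all $k$, and Proposition 7(c) gives the bound on $I(\phi)$.

Return to the full rule. By a change of spatial scale, we can choose $K$ with $P_\phi(\sup_D|\eta|>K)\le\epsilon/2$ for all $\phi\in\Theta$. If $M\ge8$ and $k\ge k_0(K)$, every cell meeting $[-K,K]$ has width at most $C_K/k$ and is used. On the event $\sup_D|\eta|\le K$ we then have $N\ge c_K\min(m,k^{2d})$. Proposition 7(a) and Markov's inequality give the claim. If $M<8$ or $k<k_0(K)$, the claim holds for large $C_\epsilon$ because $\Theta$ is bounded. ∎

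**Proof of Proposition 9.** For every $\delta>0$, $\delta\min(m,\delta^{-2d})\le m^{1-1/(2d)}$. The upper bound thus follows from Proposition 3. The stated rule has its thresholds in $[0,1]$, and
$$J=(k-2)\,m\min\{1/k,\ m^{-1/(2d)}\}\ge\tfrac13\min\{m,\ km^{1-1/(2d)}\}.$$
Apply Proposition 7(c). ∎

**Proof of Proposition 10.** By the urn representation of Blackwell and MacQueen (1973), the labelings can be generated in two steps. First draw a partition of $\{1,\dots,n\}$ whose law is free of $\phi$. Then assign to each block an independent draw from $\mathbf q$. The expected number of blocks is
$$\sum_{i=0}^{n-1}\frac\alpha{\alpha+i}\le1+\alpha\log(1+n/\alpha).$$
By Proposition 8(a), the partition and the block labelings together have Fisher information at most $C\{1+\alpha\log(1+n/\alpha)\}\min(m,k^{2d})$. The curves are obtained from them by a random mechanism free of $\phi$, which cannot increase total variation distance. The argument of Proposition 4 completes the proof. ∎
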